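\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathbb K}
\newcommand{\V}{\mathbb V}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\stm}[1]{\par\medskip\noindent{\bf #1.}\ }
\newcommand{\com}[1]{\par\medskip\noindent{\it #1.}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
{\Large\bf On the Carath\'eodory Number of the Image\\[3pt] of a Definite Quadratic Map}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
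The Carath\'eodory number of a set is the number of its points needed to represent every point of its convex hull. It equals one exactly when the set is convex. We show that for the image of a definite quadratic map, real or complex, this number is governed by the flat edges of the boundary. If every flat edge reaching below a given height has a pre-image of dimension at most $r$, then $r+1$ points suffice up to that height, apart from two explicit exceptional cases. Outside these cases the best such bound is exact for a generic map, at every height.

For the joint numerical range, suppose that the matrices together with the identity are linearly independent and do not span all symmetric (hermitian) matrices. Then the Carath\'eodory number is at most the largest multiplicity of the smallest eigenvalue of a non-zero combination of the matrices, with equality in the generic case. These results contain the Toeplitz--Hausdorff theorem, the rank bound of Au-Yeung--Poon and Barvinok, and the criterion of convexity by absence of flat edges. The proof shows that a counterexample would split certain vector bundles, or nearly split them, and that this is impossible.
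\end{abstract}

\tableofcontents

\section{Introduction and Main Results}
\label{intro}

Let $\K$ be $\R$ or $\C$, let $d=\dim_\R\K$ and $\V=\K^n$. We write
\[
D(k)=k+d\,k(k-1)/2
\]
for the real dimension of the space of symmetric (hermitian) $k\times k$ matrices. Our subject is a quadratic map $f:\V\to\R^m$,
\begin{equation}
\label{QM}
f_i(x)=x^*A_i\,x-v_i^*x-x^*v_i+f_i^0\ ,
\end{equation}
its image $\F=f(\V)$, and the convex hull $\G$ of $\F$. Throughout, $f$ is \emph{definite}: we fix $c_+\in\R^m$ with $c_+\cdot A\succ0$. We also assume that $1,f_1,\dots,f_m$ are linearly independent, which is achieved by dropping redundant components. Thus $m\le D(n+1)-1$.

For $y\in\G$ let $\kappa(y)$ be the least number of points of $\F$ of which $y$ is a convex combination. It is also the least rank of a solution of the semidefinite relaxation of the system $f(x)=y$. The image is convex when $\kappa\equiv1$, and otherwise $\kappa$ measures how badly convexity fails.

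Earlier results are of two kinds. Those of the first kind count dimensions. They begin with the Toeplitz--Hausdorff theorem and its real version \cite{Brickman}, and lead to bounds on $\kappa$ of order $\sqrt m$ \cite{AP,Pataki,Barvinok}; see also \cite{MN}. These bounds are sharp in the worst case, but they do not distinguish between maps of the same size. Results of the second kind use the particular map. Gutkin, Jonckheere and Karow \cite{GJK} and Sheriff \cite{Sheriff} deduce convexity for homogeneous maps from constancy of the multiplicity of an extreme eigenvalue. Dymarsky \cite{D,Dball} shows that the part of $\F$ lying below all ``flat edges'' of the boundary is convex. These criteria decide only whether $\kappa=1$, and say nothing once a flat edge is met. Here we determine the largest value of $\kappa$ below any height for a generic definite map.

Define the \emph{height} of a point $y$ by $h(y)=c_+\cdot y-\min_x c_+\cdot f(x)$. For $c\in\R^m\setminus\{0\}$ let $X_c$ be the set of minimizers of $c\cdot f$. If it is not empty, then $c\cdot A\succeq0$ and
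\[
X_c=\{x:\ (c\cdot A)x=c\cdot v\}
\]
is an affine subspace. We call $\dim_\K X_c$ its \emph{order}. The sets $f(X_c)$ of positive order are the flat edges of \cite{D}. For $0<z\le\infty$ put
\begin{align}
\kappa_z&=\max\{\kappa(y):\ y\in\G,\ h(y)\le z\}\ ,\\
\mu_z&=\max\{\dim_\K X_c:\ h(f(x))<z\ \text{for some}\ x\in X_c\}\ .
\end{align}
In particular $\kappa_\infty$ is the Carath\'eodory number of the full image.

\stm{Proposition 1} For every definite quadratic map and every $0<z\le\infty$,
\begin{equation}
\label{main}
\kappa_z\le\mu_z+1\ ,
\end{equation}
with exactly two exceptions, in both of which $\kappa_z=\mu_z+2$:
\begin{itemize}
\item[(a)] $\mu_z=0$ and $m=dn+1$;
\item[(b)] $m=D(n+1)-1$, that is, $1,f_1,\dots,f_m$ span all functions of the form \eqref{QM}.
\end{itemize}

We say that a property holds for a \emph{generic} map if it holds outside a proper real algebraic subset of the space of coefficients.

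\stm{Proposition 2} For a generic definite quadratic map,
\begin{equation}
\kappa_z=\mu_z+1
\end{equation}
for all $0<z\le\infty$ not covered by (a) or (b).

\medskip
Next let $\A=(\A_1,\dots,\A_m)$ be symmetric (hermitian) $n\times n$ matrices such that $I,\A_1,\dots,\A_m$ are linearly independent. Their joint numerical range is
\[
{\mathcal F}(\A)=\{(x^*\A_1x,\dots,x^*\A_mx):\ x\in\V,\ |x|=1\}\ .
\]
Let $\kappa(\A)$ be its Carath\'eodory number. Let $\mu(\A)$ be the largest multiplicity of the smallest eigenvalue of $c\cdot\A$ over all $c\ne0$.

\stm{Proposition 3} If $1\le m\le D(n)-2$, then
\begin{equation}
\label{mainJ}
\kappa(\A)\le\mu(\A)\ ,
\end{equation}
with equality for a generic tuple. In the only remaining case, $m=D(n)-1$, one has $\kappa(\A)=n$ and $\mu(\A)=n-1$.

\com{Comment 1} Let $z_k$ be the infimum of the height over all flat edges of order at least $k$, with $z_k=\infty$ if there are none. Then $z_1\le z_2\le\dots$, and $z_1$ is the height $z_{\rm max}$ of \cite{D}. Exceptions aside, $k$ points suffice up to height $z_k$, and for a generic map they suffice no further. The case $k=1$ is the convexity theorem of \cite{D}. Exception (a) is not listed there, but the paraboloid $f(x)=(x,|x|^2)$ shows that it is needed. It corresponds to the ``empty shell'' of \cite{Dball}.

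\com{Comment 2} The weaker bounds $\kappa_z\le\mu_z+2$ and $\kappa(\A)\le\mu(\A)+1$ are elementary. They follow from the standard device of subtracting an extreme ray until the boundary is reached; compare \cite{IL,DS}. The content of \eqref{main} and \eqref{mainJ} is the last unit. At the lowest rank this unit is the difference between a trivial statement and a convexity theorem. The case $\mu(\A)=1$ of \eqref{mainJ} is contained in \cite{GJK}. To our knowledge \eqref{main} is new for $\mu_z\ge1$, and \eqref{mainJ} is new for $\mu(\A)\ge2$.

\com{Comment 3} Equality requires genericity. Commuting matrices have $\kappa(\A)=1$ whatever $\mu(\A)$ is. Also, for special tuples $\mu(\A)$ cannot be replaced by the number of points needed on the boundary. The real forms $x_1^2+x_2^2-x_3^2$, $2x_1x_3$, $2x_2x_3$ have the unit sphere as their joint numerical range. One point suffices on the boundary, while $\kappa(\A)=\mu(\A)=2$.

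\medskip
Section~\ref{proof} proves Propositions 1 and 2, up to a topological lemma. Section~\ref{jnr} proves Proposition 3 and derives a necessary and sufficient condition for a rank bound to be stable. Section~\ref{top} proves the topological lemma. Section~\ref{ex} lists the values that $\kappa(\A)$ takes on open sets of tuples, gives an inequality for complementary spaces of matrices, and treats AC power networks.

\section{Carath\'eodory Number of $\F$}
\label{proof}

After an affine change of $x$ we may assume that $c_+\cdot A=I$ and $c_+\cdot v=0$, so that $h(f(x))=|x|^2$. Let $\M$ be the convex set of positive semidefinite matrices of size $n+1$ with upper left entry $1$. Each of them has the form
\[
W=\begin{pmatrix}1&x^*\\ x&xx^*+S\end{pmatrix},\qquad x\in\V,\quad S\succeq0\ ,
\]
and $\rank W=1+\rank S$. We identify $W$ with the pair $(x,S)$ and put
\[
\Lambda(W)=f(x)+q(S)\ ,\qquad q_i(S)=\Tr(A_iS)\ .
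\]
The map $\Lambda$ is affine in $W$. It is proper on $\M$, because
\[
h(\Lambda(W))=|x|^2+\Tr S=\Tr W-1\ .
\]
Hence the fibres $\M_y=\{W\in\M:\Lambda(W)=y\}$ are compact and convex.

\stm{Lemma 1} We have $\G=\Lambda(\M)$ and $\kappa(y)=1+\min\{\rank S:\ (x,S)\in\M_y\}$. The sets $\G$ and $\{y\in\G:\kappa(y)\le k\}$ are closed.

\com{Proof} A probability measure on $\V$ with mean $x$ and covariance $S$ gives $f$ the average $f(x)+q(S)$. If it has $k$ atoms, then $\rank S\le k-1$. Conversely, let $S=BB^*$ where $B$ has $k-1$ columns. Let $w_1,\dots,w_k\in\R^{k-1}$ be the vertices of a regular simplex with mean $0$ and covariance $I$. Then the points $x+Bw_j$ have mean $x$ and covariance $S$. Closedness follows from properness of $\Lambda$.\done

\stm{Lemma 2} Let $b\in\partial\G$ and $h(b)<z$. There is $c\neq0$ with $\dim X_c\le\mu_z$ such that every $(x,S)\in\M_b$ has $x\in X_c$ and $(c\cdot A)S=0$. In particular $\rank S\le\mu_z$.

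\com{Proof} Take $c\neq 0$ with $c\cdot f\ge c\cdot b$ on $\V$. Then $c\cdot A\succeq0$, and for $(x,S)\in\M_b$
\[
c\cdot b=c\cdot f(x)+\Tr((c\cdot A)S)\ge c\cdot f(x)\ge c\cdot b\ .
\]
So $x\in X_c$ and $(c\cdot A)S=0$. Finally $|x|^2\le h(b)<z$, which gives $\dim X_c\le\mu_z$.\done

\stm{Lemma 3} If two distinct positive semidefinite matrices have the same range and the same trace, then the line through them contains a positive semidefinite matrix of smaller rank.

\com{Proof} Their difference is non-zero and traceless, hence indefinite, so the line leaves the semidefinite cone. All matrices on the line are supported on the common range, and the last one in the cone is singular there.\done

\subsection{Reduction to a topological problem}
\label{reduction}

Put $r=\mu_z$. We have $r\le n-1$, because $X_c=\V$ would make $c\cdot f$ constant. Suppose that \eqref{main} fails. Points of $\G$ of height $z$ are limits of points of smaller height. So by Lemma 1 there is $y\in\G$ with $0<h(y)<z$ and
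\begin{equation}
\label{bad}
\rank S\ge r+1\qquad\text{for all }(x,S)\in\M_y\ .
\end{equation}
By Lemma 2, $y$ is an interior point of $\G$. We must show that (a) or (b) holds.

For a non-zero $T\succeq0$ let $t(T)$ be the largest $t$ with $y-t\,q(T)\in\G$. It is finite, since this point has height $h(y)-t\Tr T$. It is positive and continuous in $T$, since $y$ is interior to the convex set $\G$. The point
\[
b(T)=y-t(T)\,q(T)
\]
lies on $\partial\G$ and has height less than $z$. If $(x,S)\in\M_{b(T)}$, then $(x,S+t(T)T)\in\M_y$. Lemma 2 and \eqref{bad} therefore give
\begin{equation}
\label{key}
\rank S\le r<\rank(S+t(T)T)\qquad\text{for all }(x,S)\in\M_{b(T)}\ .
\end{equation}
We apply this to the orthogonal projectors onto lines and planes.

\com{Lines} Let $T=\Pi_\ell$ be the projector onto $\ell\in\PP^{n-1}=\PP(\V)$. By \eqref{key}, $\rank S=r$ and $\ell$ is not in the range of $S$. In particular
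\begin{equation}
\label{plus2}
\kappa(y)=r+2\ .
\end{equation}
With $c$ as in Lemma 2, all $W\in\M_{b(T)}$ have the same range, namely the span of the vectors $(1,x')$ with $x'\in X_c$. They also have the same trace. By Lemma 3 the fibre is a single point $(x_\ell,S_\ell)$, and by compactness this point depends continuously on $\ell$. Let $\gamma^\perp$ be the bundle over $\PP^{n-1}$ with fibre $\ell^\perp$. Projecting the range of $S_\ell$ to $\ell^\perp$, we conclude that
\begin{equation}
\label{split}
\gamma^\perp\ \text{has a subbundle of rank}\ r\ .
\end{equation}

In the real case \eqref{split} is not always contradictory. When $4$ divides $n$, for example, quaternionic multiplication gives subbundles of ranks $1$, $2$ and $3$. This is why we also need planes.

\com{Planes} Let $\K=\R$ and $2\le r\le n-3$. Let $T=\Pi_P$ with $P\in\Gr_2(\R^n)$. Denote by $B$ the compression of $S$ to $P^\perp$, and by $\lambda_1\ge\dots\ge\lambda_{n-2}$ its eigenvalues. Since $\rank(S+t\Pi_P)=2+\rank B$ for $t>0$, \eqref{key} says that $\rank B$ is $r-1$ or $r$. In either case
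\begin{equation}
\label{gap}
\lambda_{r-1}(B)>\lambda_{r+1}(B)\ .
\end{equation}
The fibre $\M_{b(T)}$ may now contain several points, so we regularize. Let $W_\epsilon(P)$ minimize
\[
|\Lambda(W)-b(\Pi_P)|^2+\epsilon\Tr W^2
\]
over the compact convex set $\{W\in\M:\Tr W\le1+h(y)\}$. The minimizer is unique and continuous in $P$, and $\Lambda(W_\epsilon(P))-b(\Pi_P)\to0$ uniformly as $\epsilon\to0$. If \eqref{gap} failed for $W_\epsilon(P_\epsilon)$ along a sequence $\epsilon\to0$, a limit point would be an element of some $\M_{b(\Pi_P)}$ for which it fails. Hence for small $\epsilon$ we obtain a \emph{continuous} family of symmetric operators $B(P)$ on $P^\perp$ satisfying \eqref{gap}.

\stm{Lemma 4} Let $2\le r\le n-3$.
\begin{itemize}
\item[(i)] If $\K=\C$, or if $\K=\R$ and $n$ is odd, then $\gamma^\perp$ has no subbundle of rank $r$.
\item[(ii)] If $\K=\R$ and $n$ is even, then no continuous family of symmetric operators $B(P)$ on $P^\perp$ satisfies \eqref{gap} for all $P\in\Gr_2(\R^n)$.
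\end{itemize}

Lemma 4 is proved in section~\ref{top}. It leaves only $r\in\{0,1,n-2,n-1\}$.

\subsection{Extreme values of $r$}

\com{The case $r=n-1$} By \eqref{bad} every matrix of $\M_y$ is positive definite, so by Lemma 3 the fibre is a single point. That point is in the relative interior of $\M$. Hence $\Lambda$ is injective and $m=D(n+1)-1$. This is (b).

\com{The case $r=n-2$, $n\ge3$} Since $y$ is interior to $\Lambda(\M)$, the fibre $\M_y$ contains a positive definite matrix. Its singular elements therefore form its relative boundary $\Sigma'$. They include the matrices
\[
W_\ell=(x_\ell,\,S_\ell+t(\Pi_\ell)\Pi_\ell)\ ,
\]
so $\Sigma'$ is a non-empty sphere. By \eqref{bad}, $\rank S=n-1$ everywhere on $\Sigma'$, and $\ker S$ is a line bundle over $\Sigma'$. Its pull-back $N$ under $\ell\mapsto W_\ell$ is a subbundle of $\gamma^\perp$.

The class of $N$, which is $w_1$ for $\K=\R$ and $c_1$ for $\K=\C$, comes from a sphere and so has zero square. On $\PP^{n-1}$ with $n\ge3$ this forces the class to vanish. Thus $N$ is trivial and $\gamma^\perp$ has a nowhere vanishing section. This is impossible, because the top Stiefel--Whitney (Chern) class of $\gamma^\perp$ is non-zero.

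\com{The cases $r=0$ and $r=1$} Here we extend the retraction argument of \cite{GJK,Dball}. Cohomology is reduced, with coefficients in $\Z/2$. Let $\eta=h(y)$. We have $m\ge2$, since for $m=1$ the image is a ray. The slice $\G\cap\{h=\eta\}$ is a compact convex body of dimension $m-1$, with $y$ in its relative interior. Its relative boundary $\Sigma\subset\partial\G$ is a sphere $S^{m-2}$. Put
\[
Y=\{(x,S)\in\M:\ |x|^2+\Tr S=\eta,\ \rank S\le r\}\ ,\qquad Y_0=\M\cap\Lambda^{-1}(\Sigma)\ .
\]
By Lemma 2, $Y_0\subset Y$. By \eqref{bad}, $\Lambda(Y)$ misses $y$. So $\Lambda$ followed by radial projection from $y$ is a map $\varphi:Y\to\Sigma$. On $Y_0$ it equals $\Lambda$, which maps $Y_0$ onto $\Sigma$ with compact convex fibres. By the Vietoris--Begle theorem \cite{Spanier} this restriction is an isomorphism in cohomology. Let $u$ be the generator of $H^{m-2}(\Sigma)$. Then $\varphi^*u$ has non-zero restriction to $Y_0$, while every class of any other degree restricts to zero.

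If $r=0$, then $Y=S^{dn-1}$. Hence $m-2=dn-1$, which is (a).

Let $r=1$. We may assume $n\ge3$, since $r=n-1$ has been treated. Now $Y$ is the join of $S^{dn-1}$ and $\PP^{n-1}$, that is, the $dn$-fold suspension of $\PP^{n-1}$. Its cohomology has a basis $e_1,\dots,e_{n-1}$ with
\[
\deg e_j=dn+dj\ ,\qquad Sq^de_j=j\,e_{j+1}\ ,\qquad e_n=0\ .
\]
So $\varphi^*u=e_j$ for some $j$. If $j$ were even, $e_j=Sq^de_{j-1}$ would restrict to zero on $Y_0$. Thus $j$ is odd, and $Sq^du=0$ gives $j=n-1$. Therefore
\[
m=dn+d(n-1)+2\ .
\]
The subspace $\{c:\ c\cdot v=0\}$ then has dimension at least $d(n-1)+2$. It contains $c_+$, and $c\mapsto c\cdot A$ maps it injectively onto a space $L$ of matrices. If $c\ne0$ lies in this subspace and $c\cdot A\succeq0$, then $X_c=\ker(c\cdot A)$ contains $0$, so this kernel has dimension at most $\mu_z=1$.

The singular positive semidefinite matrices of trace one in $L$ form a sphere of dimension $\dim L-2\ge d(n-1)$. Taking the kernel maps this sphere continuously to $\PP^{n-1}$, and by Lemma 3 the map is injective. By invariance of domain $\PP^{n-1}$ is then homeomorphic to a sphere. This is false for $n\ge3$.

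\medskip
We have shown that \eqref{main} can fail only in the cases (a) and (b). It does fail in both. In case (a) the set $\F$ has measure zero in $\R^m$, so $\kappa_z\ge2$. In case (b) the map $\Lambda$ is injective, so $\kappa_z=n+1$, while $\mu_z\le n-1$. By \eqref{plus2} and Lemma 1, $\kappa_z=\mu_z+2$ in both cases. This proves Proposition 1.\done

\subsection{Geometrical meaning of $z_k$}
\label{generic}

Call a non-empty $X_c$ \emph{full} if the restrictions of $1,f_1,\dots,f_m$ span all functions of the form \eqref{QM} on $X_c$. Suppose that $X_c$ is full, has order $k$, and contains a point $x$ with $h(f(x))<z$. Take a small $S\succeq0$ with range $\ker(c\cdot A)$, so that $y=f(x)+q(S)$ has height less than $z$. As in Lemma 2, every $W\in\M_y$ is supported on the span of the vectors $(1,x')$ with $x'\in X_c$. By fullness such a matrix is determined by $y$. Hence
\begin{equation}
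\label{lower}
\kappa_z\ge\kappa(y)=k+1\ .
\end{equation}

\com{Proof of Proposition 2} By Proposition 1 and \eqref{lower}, it suffices to show that for a generic map every non-empty $X_c$ is full. Write
\[
c\cdot f(x)-c_0=(1,x)^*H(c,c_0)\,(1,x)\ .
\]
For $c\ne0$ the matrix $H(c,c_0)$ is a submersion as a function of the coefficients of $f$. By the parametric transversality theorem, for almost every $f$ the map $(c,c_0)\mapsto H(c,c_0)$, $c\neq0$, is transversal to each manifold of matrices of fixed rank. The set of the other $f$ is semialgebraic and of measure zero, so it lies in a proper algebraic subset.

The tangent space at $H$ to the manifold of matrices of the same rank consists of the forms that vanish on $\ker H$. So transversality means that the forms representing $1,f_1,\dots,f_m$ restrict to a spanning set of forms on $\ker H$. For $c_0=\min c\cdot f$ this kernel is the span of the vectors $(1,x')$ with $x'\in X_c$. Hence $X_c$ is full.\done

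For a map that is not generic, $z_k$ is the height at which the bound $\kappa\le k$ ceases to be stable. In the next statement $c_+$ is kept fixed.

\stm{Proposition 2$'$} Let $f$ be definite, $k\ge1$ and $m\ge D(k+1)$. If $k=1$, assume $m\ne dn+1$. If $0<z<z_k$, then $\kappa_z\le k$ for all maps sufficiently close to $f$. If $z>z_k$, then $\kappa_z>k$ for some maps arbitrarily close to $f$.

\com{Proof} Let $z<z_k$. Suppose that maps converging to $f$ had flat edges of order at least $k$ reaching below $z$. Normalizing $|c|=1$ and passing to a limit, we would get such an edge of $f$ at height at most $z$, which is impossible. So all nearby maps have $\mu_z\le k-1$, and Proposition 1 applies. Case (a) gives $\kappa_z=2\le k$. Case (b) does not occur, because there $\mu_z=n-1$, while $m\ge D(k+1)$ forces $k\le n-1$.

Let $z>z_k$. Choose $X_c$ of order at least $k$, and a $k$-dimensional affine subspace $X'\subset X_c$ through a point $x$ with $h(f(x))<z$. Choose coordinates in $\R^m$ in which $c\cdot f=f_1$. Add $\epsilon\operatorname{dist}(x,X')^2$ to $f_1$, so that $X'$ becomes its set of minimizers. Since $m\ge D(k+1)$, an arbitrarily small change of $f_2,\dots,f_m$ makes $X'$ full. Now use \eqref{lower}.\done

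\section{Connection with the Joint Numerical Range}
\label{jnr}

By the spectral theorem, $\kappa(\A)\le k$ means that whenever the system
\begin{equation}
\label{sdp}
S\succeq0\ ,\qquad \Tr S=1\ ,\qquad \Tr(\A_iS)=w_i\ ,\quad i=1,\dots,m\ ,
\end{equation}
has a solution, it has one of rank at most $k$. By compactness, this property passes to limits of tuples.

\com{Proof of Proposition 3} Consider the definite map
\[
f(x)=(x,\ |x|^2,\ x^*\A_1x,\dots,x^*\A_mx)\in\R^{dn+1+m}\ .
\]
A non-zero combination of its components that has a minimizer must have a non-zero positive semidefinite quadratic part $c_0I+c\cdot\A$. Hence $\mu_\infty\le\mu(\A)$. Exception (a) is excluded by $m\ge1$, and exception (b) by $m\le D(n)-2$. The fibre over $y=(0,1,w)$ consists of the pairs $(0,S)$ with $S$ solving \eqref{sdp}. By Proposition 1 and Lemma 1, if this fibre is not empty, it contains a pair with $\rank S\le\mu(\A)$. This proves \eqref{mainJ}.

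For the equality, apply the transversality argument of section~\ref{generic} to $c\cdot\A-c_0I$. It shows that for a generic tuple the matrices $I,\A_1,\dots,\A_m$ restrict to a spanning set of forms on the lowest eigenspace $N$ of every $c\cdot\A$, $c\neq0$. Choose $c$ with $\dim N=\mu(\A)$, and let $w$ be the right-hand side of \eqref{sdp} given by $S=\Pi_N/\dim N$. Every solution of \eqref{sdp} is then supported on $N$, and so equals $S$. Thus $\kappa(\A)\ge\mu(\A)$.

If $m=D(n)-1$, then $w$ determines $S$, and the last assertion is immediate.\done

\subsection{A criterion for a stable rank bound}

In the proof above, one non-zero combination of the $m+1$ matrices vanishes on $N$. Therefore
\begin{equation}
\label{count}
D(\mu(\A))\le m\qquad\text{for a generic tuple.}
\end{equation}

\stm{Proposition 4} Let $1\le m\le D(n)-2$ and $k\ge1$. The bound $\kappa\le k$ holds for all tuples sufficiently close to $\A$ if and only if
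\[
m<D(k+1)\qquad\text{or}\qquad\mu(\A)\le k\ .
\]

\com{Proof} If $m<D(k+1)$, then \eqref{count} and \eqref{mainJ} give $\kappa\le k$ for generic tuples, and hence for all tuples. The condition $\mu(\A)\le k$ is open, so by \eqref{mainJ} it is sufficient too.

Now let $m\ge D(k+1)$ and $\mu(\A)>k$. After a linear change in $\R^m$, the smallest eigenvalue of $\A_1$ has multiplicity greater than $k$. Perturb $\A_1$ so that its lowest eigenspace $N$ has dimension exactly $k+1$. Perturb $\A_2,\dots,\A_m$ so that together with $I$ they span all forms on $N$. As in the proof of Proposition 3, the new tuple has $\kappa\ge k+1$.\done

The first alternative is the theorem of Au-Yeung and Poon \cite{AP} and of Barvinok \cite{Barvinok}. For $k=1$ it includes the theorems of Toeplitz--Hausdorff and Brickman. Proposition 4 says that beyond the range of that theorem, small multiplicity is the only stable reason for low rank. Stable convexity, which is the case $k=1$, was studied in \cite{GJK,Sheriff}.

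\section{Obstructions to Splitting}
\label{top}

We now prove Lemma 4. Its complex case is a theorem of Glover, Homer and Stong \cite{GHS} on the tangent bundle of $\C\PP^{n-1}$. We include a proof, because part (ii) uses the same method: factor a characteristic class, then apply the integrality conditions of $K$-theory. Standard facts on these subjects can be found in \cite{MS,AH}.

\subsection{An arithmetic lemma}

Let $M\ge3$, and suppose that
\begin{equation}
\label{factor}
1+t+\dots+t^{M-1}=\alpha(t)\beta(t)\ ,\qquad \alpha(0)=\beta(0)=1\ ,
\end{equation}
where $\alpha,\beta$ have rational coefficients and $1\le\deg\alpha\le\deg\beta$. Then $\alpha(t)=\prod_{\zeta\in Z}(1-\zeta t)$ for a Galois invariant set $Z$ of $M$-th roots of unity different from $1$, and $|Z|\le(M-1)/2$. The power sums $s_i=\sum_{\zeta\in Z}\zeta^i$ are integers. We say that they have \emph{period $e$ modulo $p$} if
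\[
s_i\equiv s_{i+e}\pmod p\qquad\text{whenever }1\le i<i+e\le M-1\ .
\]

\stm{Lemma 5}
\begin{itemize}
\item[(i)] If the $s_i$ have period $p-1$ modulo every prime $p$, then $\deg\alpha=1$.
\item[(ii)] The $s_i$ cannot have period $(p-1)/2$ modulo every odd prime $p$.
\end{itemize}

\com{Proof} Suppose that the period modulo $p$ is $e$, where $p\nmid M$ and $|Z|+e\le M-1$. Then
\[
\sum_{\zeta\in Z}\zeta^i(\zeta^e-1)\equiv0\pmod p\ ,\qquad i=1,\dots,|Z|\ .
\]
The $M$-th roots of unity remain distinct and non-zero modulo a prime ideal over $p$. So the Vandermonde matrix of this system is invertible there, and $\zeta^e=1$ for all $\zeta\in Z$. In both parts $e$ divides $p-1$, and hence $\zeta^p=\zeta$. It follows that $\zeta^u=\zeta$ for every product $u$ of such primes.

(i) If $M$ is odd, the prime $p=2$ gives $\zeta=1$, a contradiction. If $M$ is even, then $|Z|\le M/2-1$. So $\zeta^u=\zeta$ for all $u$ coprime to $M$ with $1\le u\le M/2+1$. If $4$ divides $M$, take $u=M/2\pm1$ to get $\zeta=-1$.

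Otherwise $M\ge6$, and $u=M/2-2$ gives $\zeta^6=1$. Let $\nu\le2$ be the number of pairs of non-real roots in $Z$. Such a pair contributes $-1,\pm2,2$ to $s_2,s_3,s_6$, and the root $-1$ contributes $1,-1,1$. From $s_2\equiv s_3\pmod2$ we see that $\nu$ is even. If $\nu=2$, then $M\ge10$ and $s_6-s_2=6$, contrary to the condition for $p=5$. So again $Z=\{-1\}$.

(ii) Now $\zeta^u=\zeta$ for all odd $u$ coprime to $M$ with $1\le u\le M$. If $M$ is even, $u=M-1$ gives $Z=\{-1\}$. Then $s_2-s_1=2$, contrary to the condition for $p=3$. If $M$ is odd, $u=M-2$ shows that $Z$ consists of the two primitive cube roots of unity. Then $M\ge5$ and $s_3-s_1=3$, contrary to the condition for $p=5$.\done

\subsection{Subbundles over projective space}

We prove Lemma 4(i). Suppose that $\gamma^\perp=E\oplus E'$, with both ranks at least two.

Let $\K=\R$ and $n$ be odd. The pull-back of $\gamma^\perp$ to $S^{n-1}$ is the tangent bundle. Both summands become orientable, and their Euler classes lie in vanishing cohomology groups. This contradicts $\chi(S^{n-1})=2$.

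Let $\K=\C$, and let $E$ be the summand of smaller rank. We have $H^*(\PP^{n-1};\Z)=\Z[a]/(a^n)$, where the tautological bundle $\gamma$ has $c_1(\gamma)=-a$. Write $c(E)=\alpha(a)$ and $c(E')=\beta(a)$. Their product is $1+a+\dots+a^{n-1}$. The degrees of $\alpha$ and $\beta$ are at most the ranks, which add up to $n-1$. So \eqref{factor} holds with $M=n$, and $\deg\alpha=\rank E\ge2$.

The component of $\ch E$ of degree $2i$ is $s_i(-a)^i/i!$. The group $K(\PP^{n-1})$ is spanned by the powers $\gamma^{\otimes l}$, whose Chern characters are $e^{-la}$. Hence there are integers $g_l$ with
\[
s_i=\sum_lg_l\,l^i\ ,\qquad1\le i\le n-1\ .
\]
By Fermat's theorem the $s_i$ have period $p-1$ modulo every prime $p$. This contradicts Lemma 5(i).\done

\subsection{Spectral gaps over the Grassmannian of planes}

We prove Lemma 4(ii). Let $n=2M$, $R=\Z[1/2]$ and $\Gr=\Gr_2(\R^n)$. Let $\xi$ be the bundle over $\Gr$ with fibre $P^\perp$. Condition \eqref{gap} does not split $\xi$, because the spectral gap may jump between two adjacent positions. We show that the jump becomes invisible once $2$ is inverted.

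Let $\Omega$ be the space of pairs $(P,B)$ satisfying \eqref{gap}. A family as in Lemma 4(ii) is a section $\sigma:\Gr\to\Omega$. The space $\Omega$ is the union of the open sets $\Omega_{r-1}$ and $\Omega_r$, where $\Omega_i$ is defined by $\lambda_i>\lambda_{i+1}$. All these spaces are semialgebraic, so they have the homotopy type of finite complexes.

Assign to $B$ the span of its first $i$ eigenvectors. This makes $\Omega_i$ a bundle with convex fibres over the Grassmann bundle $\Gr_i(\xi)$, so the two are homotopy equivalent. In the same way $\Omega_{r-1}\cap\Omega_r$ is homotopy equivalent to the bundle of flags $E_{r-1}\subset E_r\subset P^\perp$.

Let $2j$ be the even member of $\{r-1,r\}$ and $o$ the odd one. Then $1\le j\le M-2$. The flag bundle fibres over $\Gr_o(\xi)$. The fibre is $\R\PP^{r-1}$ if $o=r$, and $\R\PP^{n-2-r}$ if $o=r-1$. In both cases it has even dimension, and so has the $R$-cohomology of a point. Hence
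\[
H^*(\Omega,\Omega_{2j};R)\cong H^*(\Omega_o,\Omega_o\cap\Omega_{2j};R)=0\ .
\]
The inclusion $\iota:\Omega_{2j}\to\Omega$ is thus an isomorphism in $R$-cohomology. By the Atiyah--Hirzebruch spectral sequence it is also an isomorphism in $K\otimes R$. In both theories put
\[
\Phi=\sigma^*\circ(\iota^*)^{-1}\ .
\]
This is a ring homomorphism. It commutes with the Chern character, and it is a left inverse of the pull-back from $\Gr$ to $\Omega_{2j}$.

Recall that $H^*(\Gr;R)=R[\pi]/(\pi^M)$, where $\pi$ is the first Pontryagin class of the tautological plane bundle $\tau$. The total Pontryagin class of $\xi$ is $(1+\pi)^{-1}$. Over $\Omega_{2j}$ the pull-back of $\xi$ splits as $E\oplus E'$, with ranks $2j$ and $2(M-1-j)$. Name the summands so that $E$ has the smaller rank, and write
\[
\Phi(p(E))=\alpha(-\pi)\ ,\qquad\Phi(p(E'))=\beta(-\pi)\ .
\]
The degrees of $\alpha$ and $\beta$ are at most half the ranks, and these halves add up to $M-1$. So \eqref{factor} holds, with $\deg\alpha=\min(j,M-1-j)\ge1$. The squares of the formal Chern roots of $\Phi(E\otimes\C)$ are $\zeta\pi$, $\zeta\in Z$, each taken twice. Therefore
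\begin{equation}
\label{chE}
\ch\Phi(E\otimes\C)=\rank E+\sum_{i=1}^{M-1}\frac{2s_i\,\pi^i}{(2i)!}\ .
\end{equation}

On the other hand, $\theta=[\tau\otimes\C]-2$ has
\[
\ch\theta=2\cosh\sqrt\pi-2=\pi+\text{higher terms}.
\]
Since $H^*(\Gr;R)$ is free and concentrated in even degrees, the spectral sequence degenerates, and $1,\theta,\dots,\theta^{M-1}$ is an $R$-basis of $K(\Gr)\otimes R$. So \eqref{chE} is an $R$-linear combination of the series $2\cosh(l\sqrt\pi)$ with integer $l$. Comparing coefficients, we find $g_l\in R$ with
\[
s_i=\sum_lg_l\,l^{2i}\ ,\qquad1\le i\le M-1\ .
\]
The $s_i$ thus have period $(p-1)/2$ modulo every odd prime $p$. This contradicts Lemma 5(ii), and Lemma 4 is proved.\done

\section{Examples and Applications}
\label{ex}

\subsection{Values of the Carath\'eodory number}

For $1\le k\le n-1$ let $L_k$ be the space of symmetric (hermitian) matrices
\[
\begin{pmatrix}B&C\\ C^*&t\,I_{n-k}\end{pmatrix}\ ,\qquad\Tr B=kt\ .
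\]
It contains $I$ and has dimension $D(n)-D(n-k)$. A non-zero positive semidefinite element has $t>0$, so its kernel has dimension at most $k$. The value $k$ is attained at $t=1$, $B=CC^*$, with $\Tr CC^*=k$. Call one such matrix $H_k$.

\stm{Proposition 5} Let $1\le m\le D(n)-2$ and $1\le k\le n-1$. The set of $m$-tuples with $\kappa(\A)=k$ has non-empty interior if and only if
\[
D(k)\le m\le D(n)-D(n-k)-1\ .
\]

\com{Proof} The left inequality is necessary by Proposition 3 and \eqref{count}. The right one is necessary because the positive semidefinite matrices of trace one and rank at most $k$ form a set of dimension $D(n)-D(n-k)-1$, which must cover an $m$-dimensional body.

Conversely, choose $\A$ so that $I,\A_1,\dots,\A_m$ span an $(m+1)$-dimensional subspace of $L_k$ containing $H_k$. Then $\mu(\A)=k$, so all nearby tuples have $\kappa\le k$. If $k\ge2$, Proposition 4 applied with $k-1$ gives nearby tuples with $\kappa\ge k$. The latter condition is open.\done

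For example, for $n-1$ real symmetric matrices of size $n$, every $k$ with $k(k+1)/2\le n-1$ occurs on an open set. So $m$ and $n$ alone cannot determine $\kappa$, even generically. The same dimension count, combined with \eqref{mainJ}, shows that $\mu(\A)\le k\le n-2$ forces $m<D(n)-D(n-k)$. In the real case this is the theorem of Friedland and Loewy \cite{FL}.

\subsection{Complementary spaces of matrices}

For a non-zero space $U$ of traceless symmetric (hermitian) matrices, let $\mu(U)$ be the largest multiplicity of the smallest eigenvalue of a non-zero element.

\stm{Proposition 6} Let the traceless symmetric (hermitian) $n\times n$ matrices be the orthogonal direct sum of two non-zero subspaces $U$ and $U'$. Then
\[
\mu(U)+\mu(U')\ge n\ .
\]
For each $1\le k\le n-1$ there is such a pair with $\mu(U)=k$ and $\mu(U')=n-k$.

\com{Proof} Let $\A$ be a basis of $U$. The system \eqref{sdp} with $w=0$ has the solution $I/n$. By Proposition 3 it has a solution $S$ of rank at most $\mu(U)<n$. Then $S-I/n$ is a non-zero element of $U'$, and its smallest eigenvalue has multiplicity at least $n-\mu(U)$.

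For the second claim take $U$ close to the traceless part of $L_k$, and such that $U'$ is generic. Then $\mu(U)\le k$. Since $\dim U'=D(n-k)$, \eqref{count} gives $\mu(U')\le n-k$. By the first claim both are equalities.\done

\subsection{Power Flow equations for meshed AC networks}

Consider a connected network with a slack bus $V_0=1$ and $n$ further buses, and assume that it stays connected when the slack bus is removed. The complex power injections
\[
P_i+\mathrm iQ_i=V_i\sum_{k\sim i}\overline{y_{ik}(V_i-V_k)}\ ,\qquad i=1,\dots,n\ ,
\]
define a quadratic map $\C^n\to\R^{2n}$, whose image is the solvability set. Suppose that all admittances $y_{ik}$ have the same argument. Dymarsky and Turitsyn \cite{DT} proved that the solvability set is then convex if the network is a tree. Their analysis of the boundary, combined with Proposition 1, extends this to networks with cycles.

\stm{Proposition 7} Under these assumptions, suppose that deleting $\phi$ buses leaves a tree. Then every point of the convex hull of the solvability set is a convex combination of $\phi+1$ solvable injections.

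\com{Proof} Multiplying all injections by a common phase, we may assume $y_{ik}>0$. The map is definite, as the sum of the $P_i$ shows. Write $c\cdot f=\sum_i\operatorname{Re}\big(\overline{C_i}(P_i+\mathrm iQ_i)\big)$. Suppose that $X_c$ is not empty, and let $H\succeq0$ be the matrix of $c\cdot f-\min c\cdot f$. With $C_0=0$, its entries are
\[
H_{ii}=\operatorname{Re}C_i\sum_{k\sim i}y_{ik}\quad(i\ge1)\ ,\qquad H_{ik}=-(C_i+\overline{C_k})\,y_{ik}/2\quad(i\sim k)\ ,
\]
and the other off-diagonal entries vanish.

If $\operatorname{Re}C_i=0$ for some $i\ge1$, then row $i$ of $H$ vanishes, so $C_k=C_i$ for all $k\sim i$. By connectivity all $C_k$ would equal $C_0=0$. Hence $\operatorname{Re}C_i>0$ for all $i\ge1$, and $H_{ik}\ne0$ on every line.

A positive semidefinite matrix whose graph is a tree has a kernel of dimension at most one. Indeed, a diagonal unitary conjugation makes its off-diagonal entries non-positive, and the Perron--Frobenius theorem applies. So $\dim\ker H\le\phi+1$, that is, $\dim X_c\le\phi$. Since $m=2n$, neither (a) nor (b) holds, and Proposition 1 gives $\kappa_\infty\le\phi+1$.\done

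For a ring, in particular, every point of the convex hull lies on a segment joining two solvable injections.

\end{document}
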